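# A critical rate of decay for mixture models with decreasing weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that slowly decreasing weights improve both the density estimates and the samplers of Bayesian mixture models. We determine how slow the decay should be in a model for a positive $\beta$-Hölder density on the $d$-dimensional torus. The kernel is Gaussian with a vanishing uniform background, the bandwidth is tuned to $\beta$, and the weights are deterministic functions of the sample size $n$. The Gibbs sampler updates one atom at a time, with the membership variables integrated out.

For geometric weights, the statistical and computational thresholds coincide. Up to logarithmic factors, both occur when the largest weight is $w_1=n^{-(\beta+d)/(2\beta+d)}$. There the posterior contracts at a nearly minimax rate and the sampler mixes in $O(\log n)$ sweeps from every starting point. For slower decay with $nw_1\to\infty$, the error at a non-uniform density has exact order $1/(nw_1)$. For faster decay, up to a logarithmic factor from the point where consistency is lost, the rate stays nearly minimax but mixing takes at least a power of $n$ sweeps. The results for critical and slower decay also hold for Poisson weights and for negative binomial weights with $s\ge2$.

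## 1 Introduction

Bayesian density estimation is commonly based on infinite mixtures
$$
f_x(y)=\sum_{j\ge1}w_j\,\kappa(y;x_j), \tag{1}
$$
where $\kappa$ is a kernel and the atoms $x=(x_j)_{j\ge1}$ are independent draws from a non-atomic distribution $\nu_0$. Under the Dirichlet process the weights have infinitely many degrees of freedom. Fuentes-García et al. [2010] proposed the much more rigid sequence
$$
w_j=\sum_{r\ge j}\frac{\pi(r)}{r},\qquad j=1,2,\dots, \tag{2}
$$
where $\pi$ is a parametric distribution on the positive integers. These weights are decreasing. The best known case is the geometric process, $w_j=p(1-p)^{j-1}$.

De Blasi et al. [2020] took $\pi$ to be a shifted negative binomial or Poisson distribution, in order to control the rate of decay. In their simulations with many components, slower decay gave better estimates and faster convergence of the sampler. This raises the question of how slow the decay should be. It cannot be arbitrarily slow, since as $w_1\to0$ the mixing measure freezes at $\nu_0$. Nor is it clear that weights small enough to help the sampler still allow the posterior to learn at the optimal speed.

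The theory for (2) has concentrated on the prior, notably on its support [Bissiri and Ongaro, 2014] and on the number of distinct values in a sample [De Blasi et al., 2022]. Nearly minimax posterior rates are known for Gaussian mixtures with flexible weights [Kruijer et al., 2010, Shen et al., 2013], but they come without guarantees for a sampler.

Such guarantees exist for finite Gaussian mixtures. Mou et al. [2019] treat a power posterior with two symmetric components, while Wang et al. [2026] and arXiv:2612.29319 work with localized posteriors. For the Dirichlet process, Franzolini and Gaffi [2026] bound the cost of a slice sampling iteration. Closest in spirit is the work of McDonald and Barron [2024] on neural networks with many small fixed outer weights. They obtain polynomial-time sampling and report that they could not combine it with risk bounds. We know of no earlier result giving both a nearly minimax Hölder rate and mixing in logarithmically many sweeps for a mixture with non-atomic $\nu_0$.

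This paper shows that decreasing weights achieve both, and that geometric weights do so at essentially one rate of decay. The reason can be described informally. Let $\varepsilon_n$ be the minimax rate, so that the kernel resolves about $n\varepsilon_n^2$ regions of the sample space.

- Moving an atom changes the density locally by about $w_1n\varepsilon_n^2$. The data tolerate this if it is below $\varepsilon_n$, that is, if $1/w_1\gtrsim n\varepsilon_n$.
- The prior acts like $1/w_1$ additional observations. The resulting bias $1/(nw_1)$ is below $\varepsilon_n$ if $1/w_1\lesssim n\varepsilon_n$.

The second statement lies beyond the usual prior mass argument of Ghosal et al. [2000]. Small neighborhoods of a non-uniform truth have prior mass $e^{-c/w_1}$, and that argument gives only the square root of the correct rate.

Section 2 describes the model and states the results. Section 3 derives the posterior rates, and Section 4 studies the sampler on the two sides of the threshold. Section 5 contains concluding remarks. An auxiliary result on sums of short random vectors is proved in the Appendix.

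## 2 The model and its critical rate of decay

We consider deterministic weights, which may depend on $n$, that sum to one and satisfy
$$
w_1\ge w_2\ge\dots>0,\qquad w_1\sum_{j\ge1}jw_j\le3. \tag{3}
$$
For the construction (2), $w_1=E(1/r)$ and $\sum_jjw_j\le E(r)$. In the shifted negative binomial case with parameters $(s,p)$,
$$
w_1=\frac{p-p^s}{(s-1)(1-p)},\qquad E(r)=1+\frac{s(1-p)}p .
$$
Hence (3) holds for all $s\ge2$ and all $p$, with $s=2$ giving the geometric weights. In the shifted Poisson case, $w_1=(1-e^{-\lambda})/\lambda$ and $E(r)=1+\lambda$, so (3) holds for all $\lambda$.

Condition (3) implies
$$
\sum_{j\ge k}w_j\le\frac3{kw_1},\qquad \sum_{j:\,w_j<\tau w_1}w_j\le4\sqrt\tau . \tag{4}
$$
The first bound is Markov's inequality. The second follows by splitting the sum at $j=1/(w_1\sqrt\tau)$.

Let $y_1,\dots,y_n$ be iid from a strictly positive density $f_0$ in the Hölder space $C^\beta(\mathbb T)$, where $\mathbb T=(\mathbb R/\mathbb Z)^d$ and $\beta>0$. Put
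$$
\sigma=n^{-1/(2\beta+d)},\quad \varepsilon_n=\sigma^\beta,\quad D=\sigma^{-d}=n\varepsilon_n^2,\quad \eta=\frac1{\log n},\quad L_n=(\log n)^{3d+4}.
$$
Thus $\varepsilon_n$ is the minimax rate. In (1), let $\nu_0$ be uniform on $\mathbb T$ and let
$$
\kappa(y;z)=\eta+(1-\eta)\varphi_\sigma(y-z),
$$
where $\varphi_\sigma$ is the wrapped $N(0,\sigma^2I)$ density. Write $\Pi$ for the prior law of $x$, $\mu$ for its posterior law, and $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Outside the Appendix and Proposition 1, the constants $c,C>0$ may depend on $d,\beta,f_0$, and $n$ is taken large.

The sampler is defined as follows. Let $J\ge2$ be the least integer with $\sum_{j\ge J}w_j\le w_1$. By (4),
$$
1/w_1\le J\le1+3/w_1^2 .
$$
For geometric weights with small $p$, $J$ is of order $p^{-1}\log(1/p)$. Divide $x$ into the $J$ blocks $x_1,\dots,x_{J-1}$ and $(x_j)_{j\ge J}$. A step chooses a block uniformly and redraws it from its conditional law under $\mu$. A sweep consists of $J$ steps. Let $t_{\rm mix}$ be the time, in sweeps, needed to come within total variation distance $1/4$ of $\mu$ from every initial state.

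We distinguish two regimes.

- **(S)** The weights satisfy (3), and $n\varepsilon_nL_n\le1/w_1=o(n)$.
- **(F)** The weights are geometric, and $n\varepsilon_n^2L_n\le1/p\le n\varepsilon_nL_n$.

**Theorem 1.** *Let $b_n=1/(nw_1)$. The following limits hold in probability.*

(i) *Under* (F), $\mu\{H(f_x,f_0)\le C\varepsilon_nL_n\}\to1$.

(ii) *Under* (S), $\mu\{H(f_x,f_0)\le Cb_n\}\to1$. *If $f_0$ is not uniform, then also* $\mu\{H(f_x,f_0)\ge cb_n\}\to1$.

**Theorem 2.** *The following bounds hold with probability tending to one.*

(i) *Under* (S), $t_{\rm mix}\le C\log n$.

(ii) *Under* (F), *if $1/p\le n\varepsilon_n/L_n$, then* $t_{\rm mix}\ge n^{2\min(1,\beta)/(2\beta+d)}/L_n^3$.

In particular, the choice $1/w_1=n\varepsilon_nL_n$ gives the rate $\varepsilon_nL_n$ together with mixing in $O(\log n)$ sweeps, for all three families of weights.

For geometric weights with $p=n^{-\gamma}$ and non-uniform $f_0$, the two sides of the critical exponent $\gamma^*=(\beta+d)/(2\beta+d)$ are as follows.

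| Decay | Hellinger error | Sweeps |
|---|---|---|
| $d/(2\beta+d)<\gamma<\gamma^*$ | minimax up to logarithms | at least a power of $n$ |
| $\gamma^*<\gamma<1$ | exact order $n^{-(1-\gamma)}$, polynomially suboptimal | $O(\log n)$ |

The lower limit in (F) is natural. If $1/p=o(D)$, choose $k$ with $kp\to\infty$ and $k/D\to0$. Every $f_x$ then puts mass $1-o(1)$ on a set of volume $o(1)$ around its first $k$ atoms, so the posterior is inconsistent.

## 3 Asymptotic behavior of the posterior distribution

The proof of Theorem 1 replaces the prior by a product measure centered at the truth. That measure is chosen so that its log-density with respect to $\Pi$ is almost a linear function of $f_x$. The large cost of the change of measure then cancels in Bayes' formula.

Let $K$ denote convolution with $\varphi_\sigma$. For $h\in C^\beta$ and $k=\lceil\beta\rceil$, put $h^\sigma=\sum_{l<k}(I-K)^lh$, a standard correction [cf. Kruijer et al., 2010]. Then $h-Kh^\sigma=(I-K)^kh$ is, up to sign, the mean of a $k$-fold difference of $h$ with independent $N(0,\sigma^2I)$ increments. Hence, uniformly on bounded subsets of $C^\beta$,
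$$
\|Kh^\sigma-h\|_\infty\le C\varepsilon_n,\qquad \|h^\sigma\|_{C^\beta}\le C,\qquad \|h^\sigma-h\|_\infty\to0. \tag{5}
$$

Let $P$ be the orthogonal projection on the real trigonometric polynomials with frequencies $|k|_\infty\le\sigma^{-1}\sqrt{\log n}$. Its rank is $m\asymp D(\log n)^{d/2}$. The Fourier coefficients of $\varphi_\sigma$ are $e^{-2\pi^2\sigma^2|k|^2}$. So every signed measure $G$ of total variation at most $2$ satisfies
$$
\|KG-KPG\|_\infty\le n^{-8}. \tag{6}
$$
Consequently the class $\{f_x\}$ contains an $n^{-2}$-net for the supremum norm with at most $e^{Cm\log n}$ elements.

Fix a large constant $B$, and let $\mathcal G$ be the set of densities $g\ge1/B$ with $\|g\|_{C^\beta}\le B$. Write $f_g=\eta+(1-\eta)Kg$, $G_x=\sum_jw_j\delta_{x_j}$ and $t_j=w_j/w_1$. Define
$$
I(g)=\sup_\theta\Big\{\int\theta g-w_1\sum_j\log\int e^{t_j\theta}\Big\}, \tag{7}
$$
where $\theta$ ranges over bounded measurable functions. The functional $I$ is convex, and $I(1)=0$ by Jensen's inequality. Taking $\theta$ to be a small multiple of $g-1$, and using $w_1\sum_jt_j^2\le1$, gives
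$$
I(g)\ge c\|g-1\|_2^2,\qquad g\in\mathcal G. \tag{8}
$$

**Lemma 1.** *Assume* (3) *and let $g\in\mathcal G$. Then $I(g)\le C$. There are densities $c\le q_j\le C$ with $\sum_jw_jq_j=g$ such that $Q_g=\bigotimes_jq_j$ satisfies*
$$
\Big|w_1\log\frac{d\Pi}{dQ_g}(x)+I(g)\Big|\le C\big(\|f_x-f_g\|_1+\varepsilon_n\big). \tag{9}
$$

*Proof.* The expression in braces in (7) is concave and $L^2$-continuous on the weakly compact set $\{-A\le\theta\le0\}$. It therefore has a maximizer $\theta$ there. Put
$$
Z_j=\int e^{t_j\theta},\qquad q_j=e^{t_j\theta}/Z_j,\qquad \Phi(z)=\sum_jw_je^{t_jz}/Z_j .
$$
The first order conditions state that, almost everywhere, $\Phi(\theta)\le g$ on $\{\theta>-A\}$ and $\Phi(\theta)\ge g$ on $\{\theta<0\}$.

Suppose that $\{\theta=0\}$ and $\{\theta=-A\}$ both have positive measure. Then $\Phi(0)\le B$ and $\Phi(-A)\ge1/B$. By (4), the weights with $t_j\ge1/64$ have total mass at least $1/2$. The first inequality thus gives $\int e^{\theta/64}\ge1/(2B)$, and so $Z_j\ge\int e^\theta\ge(2B)^{-64}$ for all $j$. The second inequality now gives
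$$
1/B\le(2B)^{64}\sum_jw_je^{-At_j}.
$$
By (4), this is false for a large $A$ depending only on $B$. Fix such an $A$.

One of the two sets is then null, so $\Phi(\theta)-g$ has constant sign. Its integral is zero, hence $\Phi(\theta)=g$. By concavity $\theta$ attains the supremum in (7), and $I(g)\le A$.

On $[-A,0]$ the derivatives of $\Phi$ are bounded and $\Phi'\ge c$. Therefore $\theta=\Phi^{-1}\circ g$ has bounded $C^\beta$ norm. Since $|\log q_j|\le At_j$ is summable,
$$
w_1\log\frac{d\Pi}{dQ_g}(x)=w_1\sum_j\log Z_j-\int\theta\,dG_x=-I(g)-\int\theta\,d(G_x-g).
$$
By (5), the last integral equals $(1-\eta)^{-1}\int\theta^\sigma(f_x-f_g)+O(\varepsilon_n)$. ∎

Under $Q_g$ the mixture has mean $f_g$, but its typical fluctuations can be far larger than $\varepsilon_n$. The next lemma bounds the cost of suppressing them. Put $\zeta_n^2=m(\log n)^3/n$.

**Lemma 2.** *Under* (S) *or* (F), *uniformly in $g\in\mathcal G$,*
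$$
Q_g\{\|f_x-f_g\|_2\le\zeta_n\}\ge e^{-Cn\zeta_n^2}.
$$

*Proof under* (S). Identify the range of $P$ isometrically with $\mathbb R^m$. The vector $S=\sqrt n\,Pf_x$ is a sum of $J$ independent block contributions. Each has a range of diameter at most $Cw_1\sqrt{nD}\le C/L_n$, and $\log J\le C\log n$.

By Proposition 2(a) in the Appendix, the density $\rho$ of $S+Z$ is log-concave, where $Z$ is an independent standard normal vector. Also $\operatorname{tr}\operatorname{Cov}(S)\le n^2$. Jensen's inequality and the Gaussian bound on entropy give
$$
\log\rho(ES)\ge E\log\rho(S+Z)\ge-\tfrac m2\log\{2\pi e(1+n^2)\}.
$$
Thus $Ee^{-|S-ES|^2/2}\ge n^{-2m}$, and so $Q_g\{|S-ES|^2\le6m\log n\}\ge n^{-3m}$. Now apply (6).

*Proof under* (F). We let successively thinner groups of atoms correct one another's errors. Let $M=2^{l_0}$ be the largest power of two with $Mpm\log n\le c_2$, where $c_2$ is a small constant. Let $k_0=\lceil3p^{-1}\log n\rceil$, so that $\sum_{j>k_0}w_j\le n^{-3}$. For $0\le l<l_0$, level $l$ consists of the odd multiples of $2^l$ not exceeding $k_0$. It has at most $k_02^{-l}$ elements and total weight $W_l\asymp2^{-l}$.

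Define a law $Q'$ for these atoms recursively, starting from $e_{-1}=0$. At level $l$, draw the $x_j$ independently from $q_j'=q_j-e_{l-1}/W_l$, and set
$$
e_l=P\sum_{j\text{ in level }l}w_j(\delta_{x_j}-q'_j).
$$
Declare failure if $\|e_l\|_\infty>C_2(2^{-l}pm\log n)^{1/2}$. After a failure, draw the remaining levels from the $q_j$. Since $\int e_l=0$, for small $c_2$ each $q'_j$ used before a failure is a density between $q_j/2$ and $2q_j$.

We have $\|P\delta_z\|_\infty=\|P\delta_z\|_2^2=m$. So $e_l(y)$ is a sum of conditionally independent centered terms, bounded by $2pm$ and with total variance at most $C2^{-l}pm$. Apply Bernstein's inequality on a grid of polynomial size. For a suitable $C_2$, not depending on $c_2$, each level fails with probability at most $1/n$.

Bounding each relative entropy by the $\chi^2$ divergence gives
$$
\mathrm{KL}(Q'\,\|\,Q_g)\le C\sum_{l<l_0}k_02^{-l}\cdot2^lpm\log n\le Cm(\log n)^3,
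$$
where $Q_g$ is restricted to these atoms. Success has $Q'$-probability at least $1/2$, hence $Q_g$-probability at least $e^{-Cm(\log n)^3}$. On success the errors telescope:
$$
P\sum_{j\text{ in some level}}w_j(\delta_{x_j}-q_j)=e_{l_0-1}.
$$

The multiples of $M$ remove this last error. For small $c_2$, the function
$$
g^*=\sum_{M\mid j}w_jq_j-e_{l_0-1}
$$
is nonnegative, because the sum is at least $c/M$. By Carathéodory's theorem, some positive measure $G^*$ with at most $m+1$ atoms satisfies $PG^*=Pg^*$.

Assign $w_M,w_{2M},\dots$ in turn to the atom of $G^*$ with the largest unfilled mass. Each weight is a fraction $1-(1-p)^M\le1/(m+1)$ of the total still unassigned, so it always fits. The resulting placement reproduces $G^*$ exactly.

With conditional probability at least $e^{-C(k_0/M)\log n}\ge e^{-Cm(\log n)^3}$, every $x_j$ with $M\mid j$ and $j\le k_0$ lies within $n^{-4}$ of its assigned position. In that case (6) gives $\|f_x-f_g\|_\infty\le1/n$. ∎

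*Proof of Theorem 1.* Put $\rho_n=\max(\varepsilon_nL_n,b_n)$. Then $1/w_1\le n\rho_n$ and $\zeta_n^2\log n=o(\rho_n^2)$.

Let $g=\{(f_0-\eta)/(1-\eta)\}^\sigma$. By (5), $g\in\mathcal G$ for a suitable $B$, $g\to f_0$ uniformly, and $\|f_g-f_0\|_\infty\le C\varepsilon_n$. For $0\le\alpha\le1$, let
$$
g_\alpha=(1-\alpha)g+\alpha,\qquad E_\alpha=\{x:\|f_x-f_{g_\alpha}\|_2\le\zeta_n\}.
$$
On $E_\alpha$,
$$
\int\frac{(f_0-f_x)^2}{f_x}\le\chi:=C(\alpha^2+\zeta_n^2\log n).
$$
Indeed, $f_{g_\alpha}\ge c$, the set $\{f_x<c/2\}$ has measure at most $C\zeta_n^2$, and $f_x\ge\eta$ everywhere.

Let $\Lambda(x)=\prod_if_x(y_i)/f_0(y_i)$. Under $f_0$, the mean of $1/\Lambda(x)$ is at most $e^{n\chi}$ for $x\in E_\alpha$. The inequalities of Jensen and Markov then give $\int\Lambda\,d\Pi\ge\Pi(E_\alpha)e^{-2n\chi}$ with probability at least $1-e^{-n\chi}$.

By convexity, $I(g_\alpha)\le(1-\alpha)I(g)$. Lemmas 1 and 2 therefore show that, for any deterministic sequence $\alpha$, with probability tending to one,
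$$
\log\int\Lambda\,d\Pi\ge-\frac{(1-\alpha)I(g)+C\zeta_n}{w_1}-Cn(\alpha^2+\zeta_n^2\log n). \tag{10}
$$
On the other hand, (9) gives for every $u>0$
$$
\log\Pi\{H(f_x,f_0)\le u\}\le\frac{-I(g)+C(u+\varepsilon_n)}{w_1}. \tag{11}
$$

For the upper bounds we use Theorem 7.1 of Ghosal et al. [2000], in the following form. Suppose $n\rho_n^2\to\infty$ and the Hellinger packing number of the model at scale $\rho_n/2$ is $e^{o(n\rho_n^2)}$. Then there are tests $\phi_n$ with vanishing size whose type II error is at most $e^{-ck^2n\rho_n^2}$ on $\{H>k\rho_n\}$, for every integer $k\ge1$. The net following (6) verifies the hypothesis.

By (11), for a large constant integer $k_1$,
$$
E\Big[(1-\phi_n)\int_{H>k_1\rho_n}\Lambda\,d\Pi\Big]\le e^{-I(g)/w_1}\sum_{k\ge k_1}e^{(Ck-ck^2)n\rho_n^2}\le e^{-I(g)/w_1-3n\rho_n^2}.
$$
Compare this with (10) for $\alpha=0$. The factor $e^{-I(g)/w_1}$ cancels, and with probability tending to one
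$$
\mu\{H(f_x,f_0)>k_1\rho_n\}\le e^{-n\rho_n^2}. \tag{12}
$$
This proves both upper bounds.

For the lower bound we compare prior masses, as in Castillo [2008]. Under (S), $\rho_n=b_n$. If $f_0$ is not uniform, (8) gives $I(g)\ge I_0>0$. Take $\alpha=c_3b_n$ in (10) and $u=c_4b_n$ in (11). Since $E\Lambda(x)=1$, Markov's inequality gives, with probability tending to one,
$$
\mu\{H(f_x,f_0)\le c_4b_n\}\le\exp\big\{nb_n^2\big(-c_3I_0+Cc_3^2+Cc_4+o(1)\big)\big\}.
$$
This tends to zero if first $c_3$ and then $c_4$ are chosen small. ∎

## 4 Convergence of the sampling scheme

Write $\|v\|_n^2=\sum_iv(y_i)^2$. Since $n/D$ is a positive power of $n$, binomial tail bounds show that, with probability tending to one, every ball of radius $\sigma/2$ contains between $cn/D$ and $Cn/D$ observations. We work on this event. Summing the Gaussian tails of $\varphi_\sigma$ and of its gradient then gives
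$$
\|\kappa(\cdot;z)-\kappa(\cdot;z')\|_n\le C\sqrt{nD}\,\min\{1,\operatorname{dist}(z,z')/\sigma\}. \tag{13}
$$

### 4.1 Slowly decaying weights

The upper bound on the mixing time needs no model for the data, and it holds for general kernels.

**Proposition 1.** *Consider* (1) *with decreasing weights, any kernel, and any base measure on a standard Borel space. Let $y_1,\dots,y_n$, $n\ge2$, satisfy $\kappa_i:=\inf_z\kappa(y_i;z)>0$, and put*
$$
R=\sup_{z,z'}\sum_i\frac{\{\kappa(y_i;z)-\kappa(y_i;z')\}^2}{\kappa_i^2}.
$$
*There are absolute constants $c,C$ with the following property. If $w_1^2R\log n\log J\le c$, then for $0<u<1$ the sampler is within total variation distance $u$ of $\mu$ after $C\log(nJ/u)$ sweeps, from every initial state.*

*Proof.* Put $S_i=\sqrt{2\log n}\,f_x(y_i)/\kappa_i$, so that $d\mu\propto\prod_iS_i\,d\Pi$. The vector $S$ is a sum of $J$ block contributions, each with a range of diameter at most $w_1\sqrt{2R\log n}$.

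The likelihood is affine in each $S_i$, which makes it almost a Gaussian smoothing of a log-concave function. Indeed, for a standard normal $Z_i$ and $t\ge\sqrt{2\log n}$,
$$
t\le E(t+Z_i)_+\le t\big(1+(2\pi)^{-1/2}n^{-1}\big).
$$
Let $d\tilde\mu\propto\prod_iE_Z(S_i+Z_i)_+\,d\Pi$. The supremum of $d\tilde\mu/d\mu$ is at most $3/2$ times its infimum.

Write $\operatorname{Ent}(F)=EF\log F-EF\log EF$, and let $\operatorname{Ent}_j$ be the same quantity computed conditionally on all blocks but the $j$th. Proposition 2(b) applies to $\tilde\mu$. We pass to $\mu$ by the argument of Holley and Stroock [1987], using
$$
\operatorname{Ent}(F)=\inf_{a>0}E\{F\log(F/a)-F+a\},
$$
whose integrand is nonnegative, and the conditional version of this formula. For $F$ bounded away from $0$ and $\infty$, this gives
$$
\operatorname{Ent}_\mu(F)\le3\sum_{j=1}^JE_\mu\operatorname{Ent}_j(F).
$$
Updating block $j$ lowers the entropy of a density $F$ by exactly $E_\mu\operatorname{Ent}_j(F)$. By convexity, a step of the sampler contracts relative entropy by the factor $1-1/(3J)$.

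It remains to handle the initial state. After $T=\lceil J\log(2J/u)\rceil$ steps, every block has been chosen with probability at least $1-u/2$. Condition on such a sequence of choices.

The ratio of any two values of the likelihood is at most $A=(1+\sqrt R)^n\le(CJ)^n$. Each update is therefore within a factor $A$ of a draw from the prior. So the density of the state with respect to $\mu$ lies between $A^{-T-1}$ and $A^{T+1}$, and its relative entropy is at most $(T+1)\log A$. The contraction and Pinsker's inequality finish the proof. ∎

*Proof of Theorem 2(i).* By (13), $R\le CnD(\log n)^2$. Under (S), $w_1^2nD\le L_n^{-2}$ and $\log J\le C\log n$. Hence Proposition 1 applies. ∎

### 4.2 Faster decay

*Proof of Theorem 2(ii).* We show that, in equilibrium, a large atom moves by at most $2\sigma$ in nearly all of its updates, although its posterior law is spread out. Put
$$
\Delta=np^2D\ge L_n^2,\qquad \ell(f)=\sum_i\log f(y_i).
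$$
Moving at most three atoms changes the mixture by a relative amount $O(pD\log n)=o(1)$. So the inequality $\log(1+u)\ge u-u^2$ applies to all the changes below.

*Step 1: typical states cannot be improved much.* Call $x$ *stable* if no change of at most three atoms with indices up to $3/p$ raises $\ell(f_x)$ by more than $(\log n)^2$.

Given all atoms but three, the log-likelihood is $n^C$-Lipschitz in those three. Its exponential therefore has integral at least $n^{-C}$ times its maximum. A union bound over triples gives
$$
\mu\{x\text{ is not stable}\}\le n^Ce^{-(\log n)^2}\le n^{-2}.
$$

Let $U(z)=\sum_i\kappa(y_i;z)/f_x(y_i)$. By (13), moving $x_k$ to a maximizer of $U$ gains at least $w_k\{\max U-U(x_k)\}-C\Delta(\log n)^2$. If $w_k\ge p/7$, then $k\le3/p$. Hence stable states satisfy
$$
p\{\max U-U(x_k)\}\le C\Delta(\log n)^2\qquad\text{whenever }w_k\ge p/7. \tag{14}
$$

*Step 2: choice of an atom.* Partition $\mathbb T$ into equal cubes with side between $\sigma/2$ and $\sigma$. On a cube $A$ we have $f_x\ge cDG_x(A)$. Call $A$ *heavy* if $G_x(A)\ge C_1/D$, where $C_1$ is so large that $f_x\ge4\sup f_0$ on heavy cubes. The heavy cubes then have total $G_x$-mass at most $CH^2(f_x,f_0)$.

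Call an atom *crowded* if it lies within $\sigma\log n$ of a heavy cube. A cube that is not heavy has less mass than any heavy one. So the crowded atoms have total weight at most $CH^2(f_x,f_0)(\log n)^d$. If $x_j$ is not crowded, then $f_x\le C$ within distance $\sigma$ of $x_j$.

For $j\le1/p$ we have $w_j\ge p/3$. By (12), at least two thirds of these indices satisfy
$$
\mu\{x_j\text{ is crowded}\}\le C\varepsilon_n^2L_n^2(\log n)^d. \tag{15}
$$

Next, apply Markov's inequality on the net following (6), and use $f_x\ge\eta$. This gives $\sup_x\Lambda(x)\le e^{Cm\log n}$ with probability tending to one. Since $m(\log n)^4\le1/p$, inequality (10) with $\alpha=0$ yields $d\mu/d\Pi\le e^{C/p}$. Writing $\mu_j$ for the posterior law of $x_j$, we obtain
$$
\sum_j\mathrm{KL}(\mu_j\|\nu_0)\le\mathrm{KL}(\mu\|\Pi)\le C/p.
$$
So some $j\le1/p$ satisfies both (15) and $\mathrm{KL}(\mu_j\|\nu_0)\le C$. Fix this $j$, which is smaller than $J$.

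Let $F(x)=\cos(2\pi x_j^{(1)})$, where $x_j^{(1)}$ is the first coordinate of $x_j$. The entropy bound prevents $\mu_j$ from giving mass $1/2$ to a set of very small volume. Hence $\operatorname{Var}_\mu F\ge c$.

*Step 3: there are no long moves.* Suppose that $x$ and $x'$ are stable and differ only in atom $j$. Write $a=x_j$ and $b=x'_j$, and suppose that $x_j$ is not crowded in $x$. We claim that $\operatorname{dist}(a,b)<2\sigma$.

Assume otherwise, and let $\bar f=(f_x+f_{x'})/2$. Within distance $\sigma/2$ of $a$ we have $f_x-f_{x'}\ge cpD$ and $\bar f\le C$. This ball contains at least $cn/D$ observations. Therefore
$$
\ell(\bar f)-\frac{\ell(f_x)+\ell(f_{x'})}2\ge\frac18\Big\|\frac{f_x-f_{x'}}{\bar f}\Big\|_n^2\ge c\Delta. \tag{16}
$$

We now nearly realize $\bar f$ by moving three atoms. Let $\tau=(\log n)^{-3}$. At least $\tau/(4p)$ weights lie in $[(1-\tau)w_j/2,\,w_j/2]$. The torus is covered by $CD\tau^{-d}$ sets of diameter $\tau\sigma$, and this is a smaller number because $1/p\ge DL_n$. Hence two of the corresponding atoms, say $x_k$ and $x_l$, are within $\tau\sigma$ of each other. Label them so that $U(x_k)\ge U(x_l)$.

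Obtain $x''$ from $x$ by setting $x''_j=x_k$, $x''_k=a$ and $x''_l=b$. Then $v=f_{x''}-\bar f$ is the mixture of $\kappa$ with respect to the signed measure
$$
w_l(\delta_{x_k}-\delta_{x_l})+(w_j/2-w_k)(\delta_{x_k}-\delta_a)+(w_j/2-w_l)(\delta_{x_k}-\delta_b).
$$
The last two coefficients lie in $[0,\tau p]$. By (13) and (14),
$$
\|v\|_n\le C\tau\sqrt\Delta,\qquad \sum_i\frac{v(y_i)}{f_x(y_i)}\ge-C\tau\Delta(\log n)^2 .
$$
All the densities are at least $1/\log n$, and $\|\bar f-f_x\|_n\le C\sqrt\Delta$. Thus
$$
\ell(f_{x''})-\ell(\bar f)\ge\sum_i\frac{v(y_i)}{f_x(y_i)}-(\log n)^2\|v\|_n\big(\|\bar f-f_x\|_n+\|v\|_n\big)\ge-\frac{C\Delta}{\log n}.
$$
Stability of $x'$ gives $\ell(f_{x'})\ge\ell(f_x)-(\log n)^2$. Together with (16), this shows that $\ell(f_{x''})-\ell(f_x)\ge c\Delta>(\log n)^2$. This contradicts the stability of $x$ and proves the claim.

*Step 4: conclusion.* Let $(X_t)$ be the stationary chain. Atom $j$ is selected with probability $1/J$, so Steps 1–3 give
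$$
E\{F(X_1)-F(X_0)\}^2\le\frac CJ\big\{\sigma^2+\varepsilon_n^2L_n^2(\log n)^d\big\}.
$$
By reversibility and the spectral theorem, $E\{F(X_t)-F(X_0)\}^2$ is at most $t$ times this bound.

At $t=kJt_{\rm mix}$ the distance to equilibrium is at most $2^{-k}$ from every state. The same expectation is then at least $2\operatorname{Var}_\mu F-2^{2-k}$, which exceeds $c$ for a large constant $k$. Hence
$$
t_{\rm mix}\ge\frac c{\sigma^2+\varepsilon_n^2L_n^2(\log n)^d}\ge\frac{\sigma^{-2\min(1,\beta)}}{L_n^3}. \qquad ∎
$$

## 5 Concluding remarks

The results give a quantitative form to the finding of De Blasi et al. [2020] that slower decay helps the sampler. They also show where slower decay starts to damage the estimates. In regime (S), the three families of weights enter the bounds only through $w_1$, so raising $s$, lowering $p$ and raising $\lambda$ are interchangeable. At the critical rate, the expected number of observations from the largest component is $nw_1=1/\varepsilon_n$, up to logarithmic factors.

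Several restrictions should be kept in mind. The weight parameter is tuned and has no prior, the smoothness is known, and the proofs use the torus and the uniform background in the kernel. Mixing times count exact conditional draws of the atoms. The sampler of De Blasi et al. [2020] retains the membership variables, and it is not analyzed here. Theorem 2(ii) is proved for geometric weights and concerns the labeled atoms, so label-invariant summaries might converge sooner. The powers of $\log n$ have not been optimized.

## A Sums of short independent vectors

This appendix proves the tool used in Lemma 2 and Proposition 1. It belongs to the study of Ising models with large negative eigenvalues. Mikulincer and Sohn [2025] treat one such eigenvalue, and Guo et al. [2026] give a spectral criterion for rapid mixing in their work on vector balancing. We need arbitrary rank, general state spaces and a non-quadratic likelihood, so a full proof is given. No priority is claimed for the estimates on signs in Section A.1.

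Throughout, $J\ge2$ and $\delta^2=c_1/\log J$, where $c_1$ is a small absolute constant. All constants are absolute.

**Proposition 2.** *Let $\nu=\nu_1\otimes\dots\otimes\nu_J$ be a product of probability measures on standard Borel spaces. Let $S=\sum_ju_j(x_j)\in\mathbb R^m$, where the $u_j$ are measurable and $|u_j(z)-u_j(z')|\le\delta$ for all $j,z,z'$. Let $Z$ be an independent standard normal vector.*

(a) *The density of $S+Z$ is log-concave.*

(b) *The probability measure $d\tilde\mu\propto\prod_iE_Z(S_i+Z_i)_+\,d\nu$ satisfies*
$$
\operatorname{Ent}_{\tilde\mu}(F)\le2\sum_jE_{\tilde\mu}\operatorname{Ent}_j(F)
$$
*for all $F$ bounded away from $0$ and $\infty$.*

We use two classical inequalities, both found in Brascamp and Lieb [1976].

- *Prékopa–Leindler.* If nonnegative functions satisfy $f_1(\xi+h)f_2(\xi-h)\le f_3(\xi)^2$ for all $\xi,h$, then $\int f_1\int f_2\le(\int f_3)^2$.
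- *Brascamp–Lieb.* Under a density $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$, one has $\operatorname{Var}f\le E\,\nabla f^{\sf T}(\nabla^2V)^{-1}\nabla f$.

### A.1 Two estimates for signs

Let $v_1,\dots,v_J\in\mathbb R^m$ have norms at most $\delta$. Let $\xi$ be a standard normal vector, and put $\mathcal C(\xi)=\prod_j\cos(\xi\cdot v_j)$.

**Lemma 3.** *For every $z\in\mathbb R^m$,* $E\,e^{z\cdot\xi}|\mathcal C|\le2e^{|z|^2}E|\mathcal C|$.

*Proof.* Let $\psi(t)=\cos t\,\mathbf 1(|t|<\pi/2)$. For $k\in\mathbb Z^J$ put
$$
F_k(h)=e^{-|h|^2/2}\prod_j\psi(h\cdot v_j-\pi k_j).
$$
These functions sum to $e^{-|h|^2/2}|\mathcal C(h)|$.

The identity $\cos(a+b)\cos(a-b)=\cos^2a\cos^2b-\sin^2a\sin^2b$ gives $\psi(a+b)\psi(a-b)\le\psi(a)^2\psi(b)^2$. Hence
$$
F_k(\xi+h)F_{-k}(\xi-h)\le F_0(\xi)^2F_k(h)^2 .
$$
Apply the Prékopa–Leindler inequality to $e^{z\cdot\xi}F_k(\xi)$ and its reflection. Since $z\cdot h-|h|^2/2\le|z|^2-|h|^2/4$, we obtain
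$$
\int e^{z\cdot\xi}F_k(\xi)\,d\xi\le e^{|z|^2}M_k\int F_0,\qquad M_k=\max_h\,e^{-|h|^2/4}\prod_j\psi(h\cdot v_j-\pi k_j).
$$
It suffices to show that $\sum_kM_k\le2$.

For each $k$ take a maximizer $h$, and approximate it by the perceptron iteration [Novikoff, 1962]. Start from $h'=0$. While $|(h-h')\cdot v_j|>1/2$ for some $j$, add $\pm v_j/(2\delta^2)$ to $h'$, with the sign of $(h-h')\cdot v_j$. Each step lowers $|h-h'|^2$ by at least $1/(4\delta^2)$. So the iteration stops after $r\le4\delta^2|h|^2$ steps. At most $(2J)^r$ end points are possible after $r$ steps.

For a fixed end point $h'$, and for each $j$,
$$
\sum_{k_j\in\mathbb Z}\ \sup_{|t-h'\cdot v_j|\le1/2}\psi(t-\pi k_j)\le1 .
$$
Indeed, an interval of length one meets at most two of the supports. If it meets two, each supremum is at most the length of the corresponding part of the interval. Therefore
$$
\sum_kM_k\le\sum_{r\ge0}(2J)^re^{-r/(16\delta^2)}\le2 . \qquad ∎
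$$

**Lemma 4.** *Let $s\in\{-1,1\}^J$ have law proportional to $e^{-|T|^2/2}$, where $T=\sum_js_jv_j$. For all $a\in\mathbb R^J$ and $z\in\mathbb R^m$,*
$$
E(a\cdot s+z\cdot T)^2\le(1+C_0\delta^2)|a|^2+\Big(1-\frac1{16J}\Big)|z|^2 .
$$

*Proof.* Write $e^{-|T|^2/2}=Ee^{i\xi\cdot T}$, sum over the signs, and translate $\xi$ by $tz$. This gives
$$
Ee^{it(a\cdot s+z\cdot T)}=\frac1{E\mathcal C}\,E\Big[e^{tz\cdot\xi-t^2|z|^2/2}\prod_j\cos(\xi\cdot v_j+ta_j)\Big].
$$
Differentiating twice at $t=0$ yields
$$
E(a\cdot s+z\cdot T)^2=|a|^2+|z|^2-E\Gamma/E\mathcal C,
$$
where
$$
\Gamma=(z\cdot\xi)^2\mathcal C-2(z\cdot\xi)\sum_ja_j\sin(\xi\cdot v_j)\,\mathcal C_{\{j\}}+\sum_{j\ne k}a_ja_k\sin(\xi\cdot v_j)\sin(\xi\cdot v_k)\,\mathcal C_{\{j,k\}} .
$$
Here $\mathcal C_I$ is the product with the factors in $I$ omitted.

Let $\mathcal B=\{\max_j|\xi\cdot v_j|\le\pi/4\}$. On $\mathcal B$, completing the square gives
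$$
\Gamma\ge-\mathcal C\sum_ja_j^2\tan^2(\xi\cdot v_j).
$$
By Lemma 3, it follows that $E[-\Gamma;\mathcal B]\le C\delta^2|a|^2E|\mathcal C|$.

For $|I|\le2$, let $\omega_I$ be the law of $\xi$ reweighted by $|\mathcal C_I|$. Lemma 3 applies to it, on setting the omitted vectors to zero. Hence
$$
\int(z\cdot\xi)^4d\omega_I\le C|z|^4,\qquad \omega_I(\mathcal B^c)\le\tau^2:=4Je^{-1/(8\delta^2)}.
$$
Since $\mathcal C\ge\mathcal C_I/2>0$ on $\mathcal B$, we get $E|\mathcal C_I|\le4E|\mathcal C|$ and $E\mathcal C\ge E|\mathcal C|/2$. By the Cauchy–Schwarz inequality,
$$
E[|\Gamma|;\mathcal B^c]\le C\tau J(|a|^2+|z|^2)E|\mathcal C|.
$$
For small $c_1$, with $\gamma=1/(8J)$, these estimates give
$$
E(a\cdot s+z\cdot T)^2\le(1+C\delta^2)|a|^2+(1+\gamma)|z|^2,\qquad C\delta^2\le1.
$$

The left side does not change if $a_j$ is replaced by $a_j+\gamma z\cdot v_j$ and $z$ by $(1-\gamma)z$. The new vector $a$ has squared norm at most $(1+\delta^2)|a|^2+2\gamma^2J|z|^2$. The resulting coefficient of $|z|^2$ is at most $4\gamma^2J+(1+\gamma)(1-\gamma)^2\le1-\gamma/2$. ∎

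### A.2 Proof of Proposition 2

Put $\alpha=C_0\delta^2$. For $t\in\mathbb R^m$ let $d\nu^t\propto e^{-|S-t|^2/2}d\nu$, and write $E_t$, $\operatorname{Var}_t$, $\operatorname{Cov}_t$ for moments under $\nu^t$. Let $A=\sum_ja_j(x_j)$, where the $a_j$ are bounded.

We use duplicate variables, as in Ginibre [1970]. Draw $x,x'$ independently from $\nu^t$. Then
$$
|S-t|^2+|S'-t|^2=\tfrac12|S+S'-2t|^2+\tfrac12|S-S'|^2 .
$$
Given the unordered pairs $\{x_j,x_j'\}$, the first term on the right is fixed. The orientations of the pairs therefore have the law in Lemma 4, with $v_j=\pm\{u_j(x_j)-u_j(x_j')\}/\sqrt2$. Apply the lemma with the coefficients $\pm\{a_j(x_j)-a_j(x'_j)\}/\sqrt2$, and average over the pairs. This yields
$$
\operatorname{Var}_t(A+z\cdot S)\le(1+\alpha)\sum_j\operatorname{Var}_t(a_j)+\Big(1-\frac1{16J}\Big)|z|^2 . \tag{17}
$$

The density $\rho$ of $S+Z$ satisfies
$$
-\nabla^2\log\rho(t)=I-\operatorname{Cov}_t(S)=:M(t).
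$$
By (17) with $A=0$, $M(t)$ is positive definite. This proves (a).

The measure $\tilde\mu$ is the mixture of the $\nu^t$ with respect to the density proportional to $\rho(t)\prod_it_i$ on the positive orthant. The potential of this density has Hessian at least $M(t)$.

Let $b(t)=\nabla E_tA=\operatorname{Cov}_t(S,A)$. Taking $z=M^{-1}b$ in (17) gives
$$
\operatorname{Var}_tA+b^{\sf T}M^{-1}b\le(1+\alpha)\sum_j\operatorname{Var}_t(a_j).
$$
Average over $t$. The Brascamp–Lieb inequality and the law of total variance then give
$$
\operatorname{Var}_{\tilde\mu}\Big(\sum_ja_j\Big)\le(1+\alpha)\sum_j\operatorname{Var}_{\tilde\mu}(a_j). \tag{18}
$$
The $\nu_j$ were arbitrary. So (18) also holds after tilting by any product function, and after fixing any coordinates.

We pass from variance to entropy by the argument of Anari et al. [2021]. For functions $h_j$ bounded away from $0$ and $\infty$, let
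$$
\Psi(h)=\log E_{\tilde\mu}\prod_jh_j(x_j)^{1/(1+\alpha)}.
$$
Its second derivative in a direction $(k_j)$ is
$$
(1+\alpha)^{-2}\operatorname{Var}\Big(\sum_jk_j/h_j\Big)-(1+\alpha)^{-1}\sum_jE(k_j/h_j)^2,
$$
computed under the tilted measure. By (18), $\Psi$ is concave. Comparison with its tangent at $h=1$ shows that $\Psi(h)\le0$ whenever every $h_j$ has mean one.

Normalize $F$ to have mean one, and take $h_j=E(F\mid x_j)$. The variational formula for entropy gives
$$
\sum_j\operatorname{Ent}\{E(F\mid x_j)\}\le(1+\alpha)\operatorname{Ent}(F). \tag{19}
$$

Let $C_k$ be the best constant in (b) when all but $k$ coordinates are fixed, so that $C_1=1$. Sum the identity
$$
\operatorname{Ent}(F)=\operatorname{Ent}\{E(F\mid x_j)\}+E\operatorname{Ent}(F\mid x_j)
$$
over the $k$ free coordinates, and use (19). This gives $(k-1-\alpha)C_k\le(k-1)C_{k-1}$. For small $c_1$ we conclude that
$$
C_J\le\prod_{k=1}^{J-1}(1-\alpha/k)^{-1}\le e^{2\alpha(1+\log J)}\le2 . \qquad ∎
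$$
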